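# The Least Concentrated Distance: Exact Optimality of the Manhattan Norm and the Role of Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common remedy for distance concentration is to change the distance. We determine how much this can achieve. For $n$ uniform points in $[0,1]^d$ and a query at the origin, we prove that the Manhattan distance has the stochastically largest relative distance ratio among all symmetric norms, and the Chebyshev distance has the smallest. This holds for every $n$ and $d$, with no error term. The same theorem shows that the ratio is stochastically decreasing in the Minkowski exponent, including fractional exponents. The proof rests on a new dilation inequality for convex sets in a cube. For a broad class of other bounded distributions, we find the asymptotically largest coefficient of variation of a symmetric norm, and show that sums of the largest coordinates achieve it. Finally, if the norm need only be invariant under a transitive group of coordinate permutations, the best ratio grows from order $\sqrt{\log n/d}$ to order $\min\{1,\log n/\log d\}$. A sliding-window distance attains this order.

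## 1 Introduction

Nearest neighbor search relies on some data points being much closer to the query than others. With many independent features, the farthest and nearest distances $D_{\max}$ and $D_{\min}$ become almost equal [2]. The usual measure of this effect is the relative distance ratio

$$RDR=\frac{D_{\max}-D_{\min}}{D_{\min}}.$$

Peng, Gui and Wu [1] study the Minkowski, Chebyshev and cosine distances one at a time. For uniform data and a query at the origin, they place the RDR of the $L_k$ distance asymptotically between $2/\sqrt{\pi d(2k+1)}$ and $n(n-1)/\sqrt{\pi d(2k+1)}$. Their simulations indicate that a smaller exponent or a larger sample gives only modest relief. This leaves open whether a norm outside their list could do much better.

The dependence on $k$ has been studied extensively. Aggarwal, Hinneburg and Keim [3] recommended Manhattan and fractional distances on the basis of the limit $d\to\infty$. François, Wertz and Verleysen [4] showed that the best exponent depends on the distribution. Biau and Mason [5] found the limiting laws. Tyukin, Grechuk, Mirkes and Gorban [7] obtained optimal exponential rates and bounds uniform in $k$. On the basis of simulations, Mirkes, Allohibi and Gorban [6] put forward the hypothesis that both the RDR and the coefficient of variation decrease with $k$. These works stay within the Minkowski family, and their rigorous comparisons of exponents are asymptotic. We know of no earlier optimality theorem over all symmetric norms, and of no stochastic ordering of the exponents in every finite dimension.

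This paper makes three contributions.

- In the model of [1], we prove that the Manhattan distance is exactly optimal among all symmetric norms, for every $n$ and $d$. We also prove the monotonicity proposed in [6] for this model, with the RDR compared in distribution (Theorem 2). The sharp exponential sample size needed to reach a given RDR follows (Corollary 1).
- For other distributions, we solve the optimization over symmetric norms asymptotically (Theorem 3). The Manhattan distance remains optimal between two random points of the cube. It is not optimal for coordinates in $U(s,t)$ with $s>0$.
- We construct a norm that treats all features alike and reaches a constant RDR with polynomially many points. A matching upper bound shows that its order cannot be improved (Theorem 4).

The main tool, Theorem 1, is of the same type as the Gaussian S-inequality of Latała and Oleszkiewicz [8] and its extensions by Nayar and Tkocz [9]. Induction over sections and power changes of variables also occur in [9]. The extremal sets there are strips. Here they are simplices, and we take sections along the largest coordinate.

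Section 2 collects the tools. Section 3 treats symmetric norms, Section 4 treats transitive norms, and Section 5 concludes.

## 2 Background Mathematics

Besides the classical limit theorems, we use three published results. All logarithms are natural.

**Prékopa–Leindler Inequality** (see [15]): Let $0<\theta<1$, and let $f,g,h\ge0$ be integrable on $\mathbb R^d$. If $h(\theta x+(1-\theta)y)\ge f(x)^\theta g(y)^{1-\theta}$ for all $x,y$, then $\int h\ge(\int f)^\theta(\int g)^{1-\theta}$.

**Dirichlet Poincaré Inequality** [16, 17]: Let $U_1>\dots>U_d$ be the ordered values of $d$ independent $U(0,1)$ variables. For every Lipschitz function $f$,

$$\operatorname{var}f(U)\le\frac1{d+1}\,\mathbf E\sum_{i,j}\big(\min(U_i,U_j)-U_iU_j\big)\,\partial_if(U)\,\partial_jf(U).\tag{1}$$

This is the spectral gap inequality for the Dirichlet$(1,\dots,1)$ law of the $d+1$ spacings, written in terms of their partial sums.

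**Influence Theorem** [18]: For a Borel set $A\subset[0,1]^d$, let $I_i(A)$ be the measure of the set of fibers of the cube in direction $i$ that meet both $A$ and its complement. There is an absolute constant $c_0>0$ such that, if $A$ has volume $p$, then

$$\max_i I_i(A)\ge c_0\,p(1-p)\,\frac{\log d}{d}.\tag{2}$$

The next two lemmas are standard (see [19] and [20], respectively), and we include their proofs.

Call a positive random variable $Y$ *regular* if its distribution function $F_Y$ is continuous, and strictly increasing where $0<F_Y<1$. Let $q_Y$ be its quantile function, and put $CV(Y)=\sqrt{\operatorname{var}Y}/\mathbf EY$. We write $Y\preceq Z$ if $q_Z/q_Y$ is nondecreasing on $(0,1)$. This is the *star order*. It is preserved when both variables are raised to the same positive power.

**Lemma 1:** Let $Y,Z$ be regular. Then $Y\preceq Z$ provided that

$$F_Y(a)=F_Z(b)\in(0,1)\quad\Longrightarrow\quad F_Y(\lambda a)\ge F_Z(\lambda b)\ \text{ for all }\lambda>1.\tag{3}$$

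Moreover, $Y\preceq Z$ has the following consequences.

*i*) IID samples of size $n\ge2$ from the two laws can be coupled so that their increasing order statistics satisfy $Y_{(j)}/Y_{(i)}\le Z_{(j)}/Z_{(i)}$ for all $i<j$.

*ii*) If the second moments are finite, then $CV(Y)\le CV(Z)$.

If $q_Z/q_Y$ is not constant, then *ii*) is strict, and *i*) is strict for $(i,j)=(1,n)$ with positive probability.

***Proof:*** Let $u<v$. Apply Eq. (3) with $a=q_Y(u)$, $b=q_Z(u)$ and $\lambda=q_Z(v)/b$. It gives $F_Y(\lambda a)\ge v$, so $q_Y(v)/q_Y(u)\le q_Z(v)/q_Z(u)$.

Statement *i*) and its strict form follow by applying both quantile functions to the same $n$ uniform variables.

For *ii*), scale both means to one. There is then $u_0\in(0,1)$ such that $q_Z\le q_Y$ before $u_0$ and $q_Z\ge q_Y$ after it. With $c=q_Y(u_0)+q_Z(u_0)$,

$$\mathbf EZ^2-\mathbf EY^2=\int_0^1(q_Z-q_Y)(q_Z+q_Y-c)\,du.$$

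The integrand is nonnegative, and the integral vanishes only if $q_Z=q_Y$. ∎

Fix $\alpha>0$. In any dimension $d$, let $\mu$ be the measure on $\mathbb R_+^d$ with density $\prod_i\alpha y_i^{\alpha-1}$. It satisfies $\mu(\lambda A)=\lambda^{\alpha d}\mu(A)$. A set $A\subset\mathbb R_+^d$ is *down-closed* if $y\in A$ and $0\le z\le y$ (coordinatewise) imply $z\in A$.

**Lemma 2:** If $A,B$ are nonempty, compact and down-closed, and $0<\theta<1$, then

$$\mu(\theta A+(1-\theta)B)\ge\mu(A)^\theta\mu(B)^{1-\theta}.$$

***Proof:*** The set $S=\theta A+(1-\theta)B$ is down-closed. By the arithmetic–geometric mean inequality, it contains $(a_i^\theta b_i^{1-\theta})_i$ whenever $a\in A$ and $b\in B$. Apply the Prékopa–Leindler inequality to the functions $\alpha^de^{\alpha\sum x_i}\mathbf 1_E(e^{x_1},\dots,e^{x_d})$ for $E=A,B,S$. Their integrals are $\mu(E)$. ∎

## 3 Distance Concentration under Symmetric Norms

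**Definition:** A norm on $\mathbb R^d$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are the $L_k$ norms with $k\ge1$, the Orlicz and Lorentz norms, and their sums and maxima.

Except in Section 3.3 and the examples based on it, $X,P^1,\dots,P^n$ are independent and uniform in $[0,1]^d$, and the query is the origin. For a distance function $D$, let $RDR_D$ be the relative distance ratio of $D(P^1),\dots,D(P^n)$, and let $CV_D=CV(D(X))$. For $D=\|\cdot\|_k$ we write $RDR_k$ and $CV_k$.

If $D$ is continuous, positively homogeneous and positive away from the origin, then $D(X)$ is regular. Indeed, the level sets of $D$ are null by homogeneity, and the support of $D(X)$ is an interval by continuity.

### 3.1 Dilation Inequality

In any dimension, write

$$C_s=[0,s]^d,\qquad \Delta_r=\Big\{y\in\mathbb R_+^d:\sum_i y_i\le r\Big\}.$$

Thus $\Delta_r$ is empty when $r<0$. Call $K\subset\mathbb R_+^d$ *admissible* if it is compact, convex, down-closed and invariant under coordinate permutations. The empty set is allowed.

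The following theorem says that an admissible set which outweighs a simplex inside one cube also outweighs it inside every smaller cube.

**Theorem 1:** Let $\alpha>0$, $d\ge1$, $r>0$ and $0<s<s'$. For every admissible $K\subset\mathbb R_+^d$,

$$\mu(K\cap C_{s'})\ge\mu(\Delta_r\cap C_{s'})\quad\Longrightarrow\quad\mu(K\cap C_s)\ge\mu(\Delta_r\cap C_s).\tag{4}$$

***Proof:*** We use induction on $d$. For $d=1$, the hypothesis says that $K=[0,a]$ with $\min(a,s')\ge\min(r,s')$. Taking the minimum of both sides with $s$ gives the conclusion.

Now let $d\ge2$, and assume the theorem in dimension $d-1$.

*Part I: Enlargement in dimension $d-1$.* We claim that for admissible $L\subset\mathbb R_+^{d-1}$ and $\rho,\delta,u>0$,

$$\mu(L\cap C_u)\ge\mu(\Delta_\rho\cap C_u)\quad\Longrightarrow\quad\mu\big((L+\Delta_\delta)\cap C_u\big)\ge\mu(\Delta_{\rho+\delta}\cap C_u).\tag{5}$$

For $\alpha=1$, this is a continuous counterpart of the grid isoperimetric inequality of Bollobás and Leader [10]. We derive it for every $\alpha$ from the induction hypothesis.

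Put $\lambda=(\rho+\delta)/\rho$. By induction, the inequality on the left of Eq. (5) also holds in $C_{u/\lambda}$. Dilating by $\lambda$ gives

$$\mu(\lambda L\cap C_u)\ge\mu(\Delta_{\rho+\delta}\cap C_u)>0.$$

Since $C_u$ is convex and $(1-1/\lambda)(\rho+\delta)=\delta$, we have

$$\tfrac1\lambda(\lambda L\cap C_u)+\big(1-\tfrac1\lambda\big)(\Delta_{\rho+\delta}\cap C_u)\subset(L+\Delta_\delta)\cap C_u.$$

Lemma 2 now proves Eq. (5).

*Part II: An inclusion between sections.* The sections $K_u=\{z\in\mathbb R_+^{d-1}:(u,z)\in K\}$ are admissible. We claim that for $0<u<v$,

$$(K_v+\Delta_{v-u})\cap C_u\subset K_u.\tag{6}$$

Take $z\in K_v$ and $h\in\Delta_{v-u}$ with $z+h\in C_u$. Start from $(v,z)\in K$. For $i=1,\dots,d-1$ in turn, move the amount $h_i$ from the first coordinate to the coordinate holding $z_i$.

Each move replaces a pair of entries $(a,b)$ by $(a-h_i,b+h_i)$, where $a-h_i\ge u\ge b+h_i$. The new pair is therefore a convex combination of $(a,b)$ and $(b,a)$, so the point stays in $K$. The final point is $(v-\sum_i h_i,\,z+h)$, and its first coordinate is at least $u$. Since $K$ is down-closed, $(u,z+h)\in K$.

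*Part III: A single change of sign.* For $u>0$, define

$$g(u)=\mu(K_u\cap C_u)-\mu(\Delta_{r-u}\cap C_u).$$

We claim that

$$g(v)>0\quad\Longrightarrow\quad g(u)\ge0\ \text{ for all }0<u<v.\tag{7}$$

*i*) Suppose $r>v$. The induction hypothesis, applied to $K_v$, gives $\mu(K_v\cap C_u)\ge\mu(\Delta_{r-v}\cap C_u)$. By Eq. (6), and by Eq. (5) with $\rho=r-v$ and $\delta=v-u$,

$$\mu(K_u\cap C_u)\ge\mu\big((K_v+\Delta_{v-u})\cap C_u\big)\ge\mu(\Delta_{r-u}\cap C_u).$$

*ii*) Suppose $r\le v$. Since $g(v)>0$, the set $K_v$ is nonempty and so contains the origin. Eq. (6) then gives $\Delta_{r-u}\cap C_u\subset\Delta_{v-u}\cap C_u\subset K_u$.

This proves Eq. (7). Now split the cube according to which coordinate is largest. Ties have measure zero, and both $K$ and $\Delta_r$ are permutation invariant. Hence, for every $w>0$,

$$G(w):=\mu(K\cap C_w)-\mu(\Delta_r\cap C_w)=d\int_0^w g(u)\,\alpha u^{\alpha-1}\,du.$$

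Suppose that $G(s')\ge0>G(s)$. Then $g(v)>0$ for some $v\in(s,s')$. By Eq. (7), $g\ge0$ on $(0,s)$, so $G(s)\ge0$. This contradiction proves Eq. (4). ∎

### 3.2 Manhattan, Minkowski and Chebyshev Distances

We now state the main result. The case $k=1$ covers all symmetric norms.

**Theorem 2:** Let $n,d\ge2$ and $0<k<\infty$. Let $N$ be a symmetric norm, and put $D(x)=N(|x_1|^k,\dots,|x_d|^k)^{1/k}$. Then

$$\|X\|_\infty\preceq D(X)\preceq\|X\|_k.\tag{8}$$

Consequently, for every $\eta\ge0$,

$$P(RDR_\infty>\eta)\le P(RDR_D>\eta)\le P(RDR_k>\eta),\tag{9}$$

and

$$\mathbf E(RDR_\infty)\le\mathbf E(RDR_D)\le\mathbf E(RDR_k),\qquad CV_\infty\le CV_D\le CV_k.\tag{10}$$

Each inequality in Eq. (10) is strict unless the two distances compared are proportional. In particular:

*i*) Up to scaling, the Manhattan distance is the unique symmetric norm with the largest expected RDR, and the Chebyshev distance is the unique one with the smallest.

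*ii*) On $0<k\le\infty$, the variable $RDR_k$ is stochastically decreasing in $k$, and both $\mathbf E(RDR_k)$ and $CV_k$ are strictly decreasing.

***Proof:*** Put $Y=(X_1^k,\dots,X_d^k)$. Its law is the restriction of $\mu$ to $C_1$, with $\alpha=1/k$. For $a>0$, the set $K=\{y\ge0:N(y)\le a\}$ is admissible. For $b>0$ and $\lambda\ge1$, homogeneity gives

$$P(N(Y)\le\lambda a)=\lambda^{\alpha d}\mu(K\cap C_{1/\lambda}),\qquad P(\|Y\|_1\le\lambda b)=\lambda^{\alpha d}\mu(\Delta_b\cap C_{1/\lambda}).$$

Theorem 1, with $s'=1$ and $s=1/\lambda$, therefore verifies Eq. (3). Hence $N(Y)\preceq\|Y\|_1$. Taking $k$-th roots proves the right half of Eq. (8).

For the left half, let $B=\{x\ge0:D(x)\le1\}$. Then

$$F_{D(X)}(r)=r^d\operatorname{vol}(B\cap C_{1/r}).\tag{11}$$

If $F_{D(X)}(b)=a^d<1$, it follows that $F_{D(X)}(\lambda b)\le\min\{1,(\lambda a)^d\}=F_{\|X\|_\infty}(\lambda a)$. This is Eq. (3) again.

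Lemma 1 now gives Eqs. (9) and (10). The expectations are finite, because Eq. (11) implies $\mathbf E(1/D(X))<\infty$ for $d\ge2$.

It remains to prove strictness. Normalize $D(e_1)=1$, so that $\|x\|_\infty\le D(x)\le\|x\|_k$, and put $V=\operatorname{vol}B$. By Eq. (11), $F_{D(X)}(r)=Vr^d$ for $r\le1$. For $r>1$ we have $F_{D(X)}(r)<Vr^d$, because $B$ has positive volume in every neighborhood of $e_1$.

Thus $(0,V)$ is the largest initial open interval on which $q_{D(X)}(u)/u^{1/d}$ is constant. Proportional quantile functions therefore have the same $V$. The three unit balls are nested, so two of them have equal volume only if the corresponding distances coincide. The strict part of Lemma 1 applies in all other cases.

For *i*), take $k=1$. For *ii*), let $k<l\le\infty$ and take $N=\|\cdot\|_{l/k}$, so that $D=\|\cdot\|_l$. ∎

By Lemma 1, the same stochastic comparison holds for the ratio of any two ranked distances, such as the second nearest to the nearest.

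Theorem 2 also determines how many samples are needed to escape concentration. For $0<\varepsilon<1$, let

$$\Lambda(\varepsilon)=\sup_{\theta>0}\Big(\theta\varepsilon-\log\frac{\sinh\theta}{\theta}\Big).$$

Since $\sinh\theta/\theta\le e^{\theta^2/6}$, we have $\Lambda(\varepsilon)\ge3\varepsilon^2/2$.

**Corollary 1:** Let $\eta>0$ and $\varepsilon=\eta/(2+\eta)$. For all $n,d\ge2$ and every symmetric norm $N$,

$$P(RDR_N>\eta)\le2n\,e^{-d\Lambda(\varepsilon)}.\tag{12}$$

The exponent is optimal. If $\gamma>\Lambda(\varepsilon)$ is fixed and $n\ge e^{\gamma d}$, then $P(RDR_1>\eta)\to1$ as $d\to\infty$.

***Proof:*** By Eq. (9), it suffices to consider the Manhattan distance. The variable $Z_i=2\|P^i\|_1/d-1$ is an average of $d$ independent $U(-1,1)$ variables, whose rate function is $\Lambda$. Also $(1+\varepsilon)/(1-\varepsilon)=1+\eta$. Hence $RDR_1>\eta$ forces $|Z_i|>\varepsilon$ for some $i$, and Chernoff's bound gives Eq. (12).

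By Cramér's theorem, each of the events $Z_i>\varepsilon$ and $Z_i<-\varepsilon$ has probability $e^{-d(\Lambda(\varepsilon)+o(1))}$. When $n\ge e^{\gamma d}$, both occur somewhere in the sample with probability tending to one. In that case $RDR_1>\eta$. ∎

### 3.3 Top-$m$ Distance

We next find the best symmetric norm when the coordinates are not $U(0,1)$.

**Definition:** The *top-$m$ distance* $S_m(x)$ is the sum of the $m$ largest numbers among $|x_1|,\dots,|x_d|$. It is also known as the Ky Fan norm. The cases $m=1$ and $m=d$ are the Chebyshev and Manhattan distances.

Let $X$ have IID coordinates with a continuous quantile function $q:[0,1]\to[0,\infty)$. Assume that $q'$ is continuous and positive on $(0,1)$. Put

$$h(u)=\sqrt{u(1-u)}\,q'(u),\qquad \kappa(\tau)=\frac{\sqrt{\operatorname{var}\big((X_1-q(\tau))_+\big)}}{\int_\tau^1q(u)\,du},\qquad\kappa^*=\sup_{0\le\tau<1}\kappa(\tau).$$

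**Theorem 3:** Suppose that $H=\sup h$ is finite and that $\limsup_{u\to1}h(u)\le\kappa^*q(1)$. Then

$$\lim_{d\to\infty}\ \sqrt d\sup_{N\text{ symmetric}}CV(N(X))=\kappa^*.\tag{13}$$

Moreover, for fixed $\tau\in[0,1)$ and $m=\lceil(1-\tau)d\rceil$, we have $\liminf_{d\to\infty}\sqrt d\,CV(S_m(X))\ge\kappa(\tau)$.

***Proof:*** Write the decreasing rearrangement of $X$ as $x_j=q(U_j)$, where $U_1>\dots>U_d$ are uniform order statistics.

*Part I: Upper bound.* Define $\psi(u)\in L^2[0,1]$ by

$$\psi(u)(\xi)=q'(u)\big(\mathbf 1_{\{\xi>u\}}-(1-u)\big).$$

Then $\langle\psi(u),\psi(v)\rangle=q'(u)q'(v)(\min(u,v)-uv)$, and in particular $\|\psi(u)\|=h(u)$. The integral $\int_\tau^1\psi(u)\,du$ is the function $(q(\xi)-q(\tau))_+$ minus its mean. Therefore

$$\kappa(\tau)=\Big\|\int_\tau^1\psi\Big\|\Big/\int_\tau^1q,\tag{14}$$

and $\kappa^*\le H/\mathbf EX_1<\infty$.

Let $N$ be a symmetric norm, scaled so that $N(1,\dots,1)=1$. Almost surely it has a gradient $w$ at $x$. Monotonicity gives $w\ge0$. Convexity and invariance under transpositions give $(w_i-w_j)(x_i-x_j)\ge0$, so $w_1\ge\dots\ge w_d$. Also $\sum_j w_jx_j=N(x)$ and $\sum_j w_j\le1$.

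Apply Eq. (1) to $f(u)=N(q(u_1),\dots,q(u_d))$. This gives

$$(d+1)\operatorname{var}N(X)\le\mathbf E\Big\|\sum_jw_j\psi(U_j)\Big\|^2.\tag{15}$$

If $q'$ is unbounded, first clamp each $u_j$ to $[\delta,1-\delta]$ and let $\delta\to0$. The integrands in Eq. (1) are at most $(dH)^2$, so dominated convergence applies.

The norm in Eq. (15) is always at most $H$. For a second bound, define a random variable that does not depend on $N$:

$$R_d=\max_{1\le m\le d}\frac{\big\|\sum_{j\le m}\psi(U_j)\big\|}{\sum_{j\le m}q(U_j)}.$$

With $w_{d+1}=0$, summation by parts gives

$$\Big\|\sum_jw_j\psi(U_j)\Big\|\le\sum_m(w_m-w_{m+1})\Big\|\sum_{j\le m}\psi(U_j)\Big\|\le R_d\,N(X).\tag{16}$$

We claim that $P(R_d>\kappa^*+\varepsilon)\to0$ for every $\varepsilon>0$. Choose $\tau_0<1$ such that $h\le(\kappa^*+\varepsilon)q$ on $[\tau_0,1)$. By the triangle inequality, indices $m$ with $U_m\ge\tau_0$ give ratios at most $\kappa^*+\varepsilon$.

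For the other indices, we use that

$$\frac1d\sum_{U_j\ge\tau}\psi(U_j)\to\int_\tau^1\psi,\qquad\frac1d\sum_{U_j\ge\tau}q(U_j)\to\int_\tau^1q$$

in probability, uniformly in $\tau$. On a finite grid of values of $\tau$, this follows from Chebyshev's inequality, since the unordered summands are independent and bounded. Within a grid cell, each average varies by at most a constant times the fraction of points in the cell. Each integral varies by at most a constant times the cell length. Refining the grid proves uniformity. For $\tau\le\tau_0$, the limiting denominators are at least $\int_{\tau_0}^1q>0$. Taking $\tau=U_m$ and using Eq. (14) proves the claim.

By Jensen's inequality, $\mathbf EN(X)\ge\mathbf EX_1$. Dividing Eq. (15) by $(\mathbf EN(X))^2$ and using Eq. (16), we obtain

$$(d+1)\,CV(N(X))^2\le(\kappa^*+\varepsilon)^2\big(1+CV(N(X))^2\big)+\frac{H^2}{(\mathbf EX_1)^2}P(R_d>\kappa^*+\varepsilon).$$

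This holds for all $N$ and proves the upper bound in Eq. (13).

*Part II: Lower bound.* The case $\tau=0$ is immediate. For $\tau>0$ we use the usual linearization of a trimmed sum. Put $a=q(\tau)$ and $M=\#\{j:x_j>a\}$. Comparing the terms with index between $m$ and $M$ gives

$$0\le ma+\sum_j(X_j-a)_+-S_m(X)\le|M-m|\,|x_m-a|.$$

Here $(M-m)/\sqrt d$ is bounded in probability, and $x_m\to a$ in probability. Hence $S_m(X)/\sqrt d$, after subtracting a constant depending on $d$, converges in law to a normal variable with variance $\operatorname{var}((X_1-a)_+)$. Variance is lower semicontinuous under convergence in law. Bounded convergence gives $\mathbf ES_m(X)/d\to\int_\tau^1q$. The stated lower bound follows, and taking the supremum over $\tau$ completes the proof. ∎

### 3.4 Worked Examples

**Sample Size.** Take $d=300$ and $\eta=1$ in Corollary 1, so that $d\Lambda(1/3)\ge50$. For the farthest point to be more than twice as far as the nearest with probability $1/2$, every symmetric norm needs $n\ge e^{50}/4>10^{21}$ points.

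**Shifted Uniform Data.** Let the coordinates be $U(s,t)$ with $0\le s<t$, as in Theorem 2 of [1]. Here $h$ is bounded and $h(u)\to0$ as $u\to1$, so Theorem 3 applies. With $b=1-\tau$,

$$\kappa(\tau)^2=\frac{(t-s)^2\,b(4-3b)}{3\,(2t-b(t-s))^2}.$$

The unique maximum is at $b=2t/(2t+s)$, and

$$(\kappa^*)^2=\frac{(t-s)^2}{3\big((t+s)^2-s^2\big)}.$$

The Manhattan distance gives $(t-s)^2/(3(t+s)^2)$, which is smaller whenever $s>0$. So Theorem 2 fails, in large dimension, for every interval with $s>0$. For the interval $[5,10]$ simulated in [1], summing the largest 80% of the coordinates is asymptotically optimal. It raises the limit of $d\cdot CV^2$ from $1/27$ to $1/24$.

**Pairwise Distances.** For two independent uniform points of the cube, the absolute coordinate differences have $q(u)=1-\sqrt{1-u}$. With $b=\sqrt{1-\tau}$,

$$\kappa(\tau)^2=\frac{b^4/6-b^6/9}{b^4(1-2b/3)^2}=\frac12-\frac{3(1-b)^2}{(3-2b)^2}.$$

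Thus $\kappa^*=\kappa(0)=1/\sqrt2$. Since $h(u)=\sqrt u/2<\kappa^*$, Theorem 3 applies. The Manhattan distance is therefore asymptotically optimal among all symmetric norms in this model too.

Monotonicity in $k$ does not fully carry over. By [5, Proposition 3], $d\cdot CV^2\to(k+5)/(8k+4)$ for finite $k$, which is $5/28$ at $k=10$. One minus the Chebyshev distance is distributed as the square root of the minimum of $d$ uniform variables. This gives the larger limit $1-\pi/4$ at $k=\infty$. The hypothesis of [6] thus needs a restriction on the model, as the examples in [4] already indicate.

**Position of the Query.** By reflection and scaling, Theorem 2 also holds when the query is any vertex or the center of the cube. It cannot hold for all queries. For the query $(0,\frac12,\dots,\frac12)$, the Chebyshev distance tends to $\max(X_1,\frac12)$ and does not concentrate at all.

## 4 Distance Concentration under Transitive Norms

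A norm can give all features the same role without being invariant under all permutations. This weaker requirement allows a much larger RDR. We return to uniform data and a query at the origin.

### 4.1 Theoretical Analysis

**Definition:** A norm is *transitive* if it is invariant under sign changes and under some transitive group of coordinate permutations. An example is the *sliding-window distance*

$$W_m(x)=\max_{1\le j\le d}\frac1m\sum_{i=j}^{j+m-1}|x_i|,$$

where indices are taken modulo $d$.

The upper bound below adapts the sharp-threshold argument of Friedgut and Kalai [13]. Related logarithmic concentration bounds for Gaussian vectors are due to Tikhomirov [11] and to Paouris and Valettas [12]. The sliding-window distance is a convex analogue of the tribes function of Ben-Or and Linial [14].

**Theorem 4:** There are absolute constants $c,C>0$ such that, for $d\ge20$ and $2\le n\le2^d$,

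$$c\min\Big\{1,\frac{\log n}{\log d}\Big\}\le\sup_{N\text{ transitive}}\mathbf E(RDR_N)\le C\min\Big\{1,\frac{\log n}{\log d}\Big\}.\tag{17}$$

The lower bound holds for $N=W_m$ with $m=\lceil6\log d\rceil$, for all these $n$.

***Proof:*** *Part I: Lower bound.* Since $m<d$, almost every point has a unique maximizing window $J$. Fix $\lambda>1$. Replace $x_i$ by $1-(1-x_i)/\lambda$ for $i\in J$, and leave the other coordinates unchanged.

The sum over $J$ increases at least as much as the sum over any other window. So $J$ remains the unique maximizer, and the map is injective. It multiplies volumes by $\lambda^{-m}$, and it multiplies $T=1/(1-W_m(x))$ by $\lambda$. Hence

$$P(T>\lambda b)\ge\lambda^{-m}P(T>b)\qquad(b>0).$$

Let $E$ be a standard exponential variable. The last inequality is Eq. (3) with $Y=e^{E/m}$ and $Z=T$, so $e^{E/m}\preceq T$.

The range of $n$ independent standard exponentials is distributed as the maximum of $n-1$ of them. It exceeds $\log n$ with probability $1-(1-1/n)^{n-1}\ge1/2$. By Lemma 1, with probability at least $1/2$,

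$$1-D_{\max}\le n^{-1/m}(1-D_{\min}).$$

A fixed window has average above $3/4$ with probability at most $e^{-m\Lambda(1/2)}\le e^{-3m/8}\le d^{-2}$. Hence $P(W_m(X)>3/4)\le1/d$, and $P(D_{\min}>3/4)\le d^{-2}$. With probability at least $1/2-d^{-2}$, we therefore have

$$RDR_{W_m}\ge\frac{1-D_{\min}}{D_{\min}}\big(1-n^{-1/m}\big)\ge\frac13\big(1-n^{-1/m}\big).$$

The lower bound follows from $1-e^{-y}\ge\frac12\min(1,y)$ for $y\ge0$.

*Part II: Upper bound.* Let $N$ be transitive, with $N(1,\dots,1)=1$. Sign invariance makes $N$ nondecreasing in each coordinate on $\mathbb R_+^d$. Together with averaging over the group, this gives

$$\frac1d\sum_ix_i\le N(x)\le1\qquad(x\in C_1).\tag{18}$$

For $0<r<1$, let $A_r=\{x\in C_1:N(x)\le r\}$ and $F(r)=\operatorname{vol}A_r$. For small $\delta>0$, define

$$A^0=A_r,\qquad A^i=(A^{i-1}+[0,\delta]e_i)\cap C_1\quad(1\le i\le d).$$

All these sets lie between $A_r$ and $A_{r+\delta}$.

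Consider a fiber in direction $i$ on which $N\le r$ at $x_i=0$ and $N>r+2\delta$ at $x_i=1$. Since $N(e_i)\le1$, the set $A^{i-1}$ meets this fiber in a nonempty compact subset of $[0,1-\delta)$. Passing to $A^i$ adds length at least $\delta$ on it. As $\delta\downarrow0$, the measure of these fibers increases to $I_i(A_r)$.

All $d$ influences are equal by transitivity. So Eq. (2) gives, wherever $F$ is differentiable,

$$F'(r)\ge\sum_iI_i(A_r)\ge c_0F(r)(1-F(r))\log d.$$

The increasing function $\log(F/(1-F))$ thus has derivative at least $c_0\log d$ almost everywhere. Integrating from the median $r_0$ gives $P(|N(X)-r_0|>y)\le2d^{-c_0y}$. Hence

$$P(D_{\max}-D_{\min}>2y)\le2n\,d^{-c_0y}.$$

Since also $D_{\max}-D_{\min}\le1$, integrating this tail gives, for an absolute constant $C'$,

$$\big(\mathbf E(D_{\max}-D_{\min})^2\big)^{1/2}\le C'\min\{1,\log n/\log d\}.$$

Finally, Eq. (18) and $n\le2^d$ give $P(D_{\min}\le u)\le n(ud)^d/d!\le(2eu)^d$. It follows that $\mathbf E(D_{\min}^{-2})\le(2e)^2d/(d-2)$. The Cauchy–Schwarz inequality completes the proof. ∎

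### 4.2 Worked Example

Take $n=d$ points. By Corollary 1, every symmetric norm has $RDR=O(\sqrt{\log d/d})$ with probability tending to one. By Theorem 4, the expected RDR of the sliding-window distance stays above a positive constant. Weakening permutation symmetry to cyclic symmetry thus reduces the required sample size from exponential to polynomial in $d$.

Polynomial size is also necessary. If $n=d^{o(1)}$, the expected RDR tends to zero uniformly over all transitive norms. These statements compare the farthest point with the nearest one. They do not assert that the nearest point is well separated from a typical point.

## 5 Conclusion

In the uniform model of [1], no symmetric norm improves on the Manhattan distance, in any dimension or for any sample size. The observed ordering of the Minkowski exponents is an exact stochastic ordering. For the other bounded distributions covered by Theorem 3, top-$m$ distances give the asymptotically largest coefficient of variation. A change in the order of magnitude becomes possible when the symmetry is weakened to transitivity, and the best order is then $\min\{1,\log n/\log d\}$.

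Two questions remain open. One is the best constant in Eq. (17). The other is whether the Manhattan distance maximizes the coefficient of variation of pairwise distances in every finite dimension.
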